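\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\supp}{\mathrm{supp}}

\title{Approximately Sparse Non-negative Convolution by Elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The convolution of two non-negative vectors of length $n$ may have only a few
entries that matter. Suppose that $k$ of its entries are at least $c_1$ and all
others are at most $c_2<c_1/(4n)$, where $k$ and $c_1$ are known. We give a short
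proof that, with probability at least $1-\delta$, one can find the $k$ large
positions and their values up to error $2nc_2$. This takes
$O(k\log(k)\log(n/\delta))$ time with unit-cost real arithmetic, after
linear-time preprocessing of the input. The approximate recovery theorem of Li,
Song and Zhang follows, with a better time bound and more noise allowed. Their
bound does not charge for hashing the input, and under that convention our
preprocessing can be omitted. If the large entries are integers and $4nc_2<1$,
rounding also gives their exact recovery theorem. We show that the latter
theorem, with its stated time bound, fails for arbitrary real entries.
\end{abstract}

\section{Introduction}\label{sec:intro}

Convolution is a basic subroutine in signal processing, string matching and
algorithms for additive problems. In many of these uses both vectors are
non-negative. The Fast Fourier Transform (FFT) computes the convolution
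$A\star B$ of two vectors of length $n$ in $O(n\log n)$ time, and faster
algorithms are known when $A\star B$ has few non-zero entries
\cite{ch02,bfn21}. Li, Song and Zhang \cite{lsz23} considered the case in which
the other entries are small but need not vanish.

\begin{assumption}[Approximate sparsity]\label{ass:sparse}
The vectors $A,B\in\R^n$ are non-negative, $k\ge1$ and $c_1>c_2\ge0$. Exactly $k$
entries of $A\star B$ are at least $c_1$, and all its other entries are at most
$c_2$.\footnote{In \cite{lsz23} the number of small entries is written as $n-k$,
with $n$ also serving as the length of the product. We read this, as the proofs
there do, as a condition on all remaining entries.}
\end{assumption}

Their main theorem \cite[Theorem~4.3]{lsz23} takes $c_1=\Omega(1)$ and
$c_2=o(n^{-2})$. It recovers the large positions, and their values up to $o(1)$,
with probability $1-\delta$ in time $O(k\log(n)\log(k)\log(k/\delta))$. This
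bound leaves out the cost of forming hashed copies of the input.

Their proof \emph{decodes} positions from hash buckets. It hashes modulo random
primes, computes index-weighted bucket sums by a product rule, and divides to
obtain a position. Hoeffding's inequality and medians then combine the
repetitions. Decoding needs care: noise perturbs the quotient, and two large
entries in one bucket can produce an integer quotient at a wrong position.

We \emph{eliminate} positions instead. By non-negativity, a collision can only
increase a bucket. Two adjacent buckets of one short convolution therefore give
a test that never rejects a residue class containing a large entry, and usually
rejects any other class. We apply this test modulo $2,4,8,\dots$, keeping a list
of $O(k)$ classes, until each class is a single position. The proof needs no
primes, weighted sums, quotients or medians. Its probabilistic tools are Markov's
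inequality and the union bound, and it quotes only the FFT and linear-time
selection.

Under Assumption~\ref{ass:sparse}, with $k$ and $c_1$ known and unit-cost real
arithmetic, we prove the following.
\begin{itemize}
\item If $4nc_2<c_1$, then with probability at least $1-\delta$ we find the large
positions, and their values up to $2nc_2$, in time
$O(N+k\log(k)\log(n/\delta))$ (Theorem~\ref{thm:main}). Here $N$ is the input
size. The term $N$ disappears if hashing the input is not charged, so this
contains the main theorem of \cite{lsz23}.
\item If in addition $4nc_2<1$ and the large entries are integers, we recover
them exactly in the same time (Corollary~\ref{cor:exact}). This replaces the
second, iterative algorithm of \cite{lsz23}. The statement of
\cite[Theorem~5.1]{lsz23} omits integrality, although its proof rounds values to
integers. For arbitrary real entries that statement is false
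(Proposition~\ref{prop:real}).
\end{itemize}

\paragraph{Roadmap}
Section~\ref{sec:related} compares earlier proofs and credits the ideas we use.
Section~\ref{sec:prelim} fixes the notation and the cost model.
Section~\ref{sec:approx} contains the whole proof of the main theorem.
Section~\ref{sec:exact} treats exact values, and Section~\ref{sec:conclusion}
concludes.

\section{Related Work}\label{sec:related}

\paragraph{Sparse Convolution}
For non-negative integer vectors and $c_2=0$, Cole and Hariharan \cite{ch02}
achieved near-linear time. The bound was later reduced to
$O(k\log k+\mathrm{polylog}\,n)$ \cite{bfn21} and to Las Vegas time $O(k\log k)$
\cite{jx24}. The simplest algorithms we know with bounds of this quality are the
$O(k\log^2k)$ algorithm of Bringmann, Fischer and Nakos \cite{bfn22} and the
$O(k\log k)$ algorithm of Vaughn \cite{v26}. Both compute three moments of each
bucket, test for equality in the Cauchy--Schwarz inequality, and decode by
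division. In their setting they give more than we do: they never err, do not need
$k$, and have no $\log n$ factor. However, any noise in a bucket destroys the
equality they test. A noise-tolerant form of sparse matrix multiplication is
studied in \cite{bfn26}.

Finding the support of a convolution by doubling the modulus is due to Bringmann
and Nakos \cite{bn21}. For $c_2=0$ they compute an exact convolution at every
level, building on Chan and Lewenstein \cite{cl15}, and obtain among other
results a simple Las Vegas algorithm with time $k\,\mathrm{polylog}\,n$. We use
the same doubling but carry only a superset of the large positions.

\paragraph{Heavy Hitters and Sparse Fourier Transforms}
One-sided bucket estimates, their minimum, and their use in a binary search come
from the Count-Min sketch of Cormode and Muthukrishnan \cite{cm05}; see
\cite{lnw18} for a sharper analysis of that search. Sparse Fourier transforms for
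non-negative vectors also work through growing moduli \cite{pw16,llml16}. The
algorithm of Letourneau, Langston, Meister and Lethin \cite{llml16} discards
candidates by random one-sided tests and is the closest to ours in spirit.

Our hash function, and the counting argument for its collisions, are those of
Dietzfelbinger, Hagerup, Katajainen and Penttonen \cite{dhkp97}. The near
additivity of such functions is a standard tool \cite{bdp08,bfn21,bfn22}.
Lemma~\ref{lem:trim} is a noisy form of the familiar fact that a non-zero product
of non-negative polynomials has at least as many terms as either factor. What we
contribute is the combination of these ideas into a short proof under
Assumption~\ref{ass:sparse}.

\section{Preliminary}\label{sec:prelim}

\paragraph{Notations}
Vectors of length $n$ are indexed by $[n]:=\{0,\dots,n-1\}$. Logarithms have base
$2$, and inside $O(\cdot)$ each logarithm is taken to be at least $1$. Throughout,
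\[
C:=A\star B,\qquad C_x=\sum_{i+j=x}A_iB_j,\qquad
S:=\{x\in[2n-1]:C_x\ge c_1\}.
\]

\begin{definition}[Hashed vector and cyclic convolution]
For $h:\Z\to[m]$, the vector $h(A)\in\R^m$ has entries
$h(A)_b:=\sum_{i:h(i)=b}A_i$. For $X,Y\in\R^m$, we put
$(X\star_mY)_b:=\sum_{s\in[m]}X_sY_{b-s}$, with subscripts read modulo $m$.
\end{definition}

\paragraph{Cost model}
Arithmetic and comparisons on reals, and the usual operations on
$O(\log n)$-bit words, take unit time. So does drawing a random word. Rounding of
arbitrary reals is used only in Corollary~\ref{cor:exact}. We quote two facts:
$X\star_mY$ can be computed in $O(m\log m)$ time when $m$ is a power of two
\cite{ct65}, and the $k$ largest of $N$ numbers can be found in $O(N)$ time
\cite{bfprt73}.

The algorithm receives $n,k,c_1,\delta$ and the vectors $A,B$, stored as arrays
or as lists of index--value pairs. It returns such a list. Let $N\le2n$ be the
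number of stored input entries. When all work is charged, a term of order $N$
cannot be avoided in general: if the array $A$ is a unit vector and
$B=(1,0,\dots,0)$, then $k=1$, but finding $S$ with probability $2/3$ takes
$\Omega(n)$ probes. The bounds in \cite{lsz23} lack this term because they do not
count the time to form hashed vectors such as $h(A)$. We call that convention
\emph{free hashing}, and give our bounds both with and without it.

In these terms, the theorem to be proved is the following.

\begin{theorem}[Main theorem of \cite{lsz23}, a special case of
Theorem~\ref{thm:main}]\label{thm:lsz}
Let Assumption~\ref{ass:sparse} hold with $c_1=\Omega(1)$ and $c_2=o(n^{-2})$.
With free hashing, or after $O(N)$ preprocessing, one can compute a vector $D$ in
time $O(k\log(n)\log(k)\log(k/\delta))$ such that, with probability at least
$1-\delta$, we have $\supp(D)=S$ and $D_x=C_x+o(1)$ for all $x\in S$.
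\end{theorem}

\section{Approximate sparse convolution by elimination}\label{sec:approx}

In this section Assumption~\ref{ass:sparse} holds and $4nc_2<c_1$. The first
lemma makes the input cheap to hash. The second analyzes the test on which
Algorithm~\ref{alg:main} is built.

\begin{lemma}[Trimming]\label{lem:trim}
Obtain $A'$ and $B'$ by setting to zero all but the $k$ largest entries of $A$
and of $B$, with ties broken arbitrarily. Then $C':=A'\star B'$ satisfies
$C_x-nc_2\le C'_x\le C_x$ for all $x$.
\end{lemma}

\begin{proof}
If $A_i$ is discarded, there are $k+1$ indices $i'$ with $A_{i'}\ge A_i$. For any
$j$, one of the $k+1$ sums $i'+j$ lies outside $S$, and so
$A_iB_j\le A_{i'}B_j\le C_{i'+j}\le c_2$. The same bound holds if $B_j$ is
discarded. The difference $C_x-C'_x$ is a sum of at most $n$ such products.
\end{proof}

With $\eta:=2nc_2$, the lemma and $4nc_2<c_1$ give
\begin{equation}\label{eq:gap}
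\sum_{y\notin S}C'_y\;\le\;\eta\;<\;c_1/2\;\le\;C'_x
\qquad\text{for every }x\in S.
\end{equation}

\begin{definition}[Estimator]
Let $m$ be the least power of two with $m\ge512k$, and let $q\ge2$ be a power of
two. Choose an odd $a\in[q]$ uniformly at random and put $\theta:=am/q$. The
resulting \emph{$q$-estimator} $U$ is given by
\[
h(x):=\lfloor\theta x\rfloor\bmod m,\qquad
V:=h(A')\star_m h(B'),\qquad
U(x):=V_{h(x)}+V_{h(x)-1}.
\]
\end{definition}

\begin{lemma}[One-sided estimate]\label{lem:estimate}
Fix $x\in[q]$, and let $M$ be the sum of $C'_y$ over all $y\in S$ with
$y\equiv x\pmod q$. Then $U(x)\ge M$ always, and $\Pr[U(x)>M+\eta]\le1/64$.
\end{lemma}

\begin{proof}
By definition, $U(x)$ is the sum of the non-negative products $A'_iB'_j$ over the
pairs $(i,j)$ with
\begin{equation}\label{eq:counted}
\lfloor\theta x\rfloor-\lfloor\theta i\rfloor-\lfloor\theta j\rfloor
\in\{0,1\}+m\Z.
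\end{equation}
We always have
$\lfloor\theta(i+j)\rfloor-\lfloor\theta i\rfloor-\lfloor\theta j\rfloor\in\{0,1\}$,
and $\theta q\in m\Z$. Hence every pair with $i+j\equiv x\pmod q$ satisfies
\eqref{eq:counted}, and $U(x)\ge M$.

By \eqref{eq:gap}, the pairs with $i+j\notin S$ contribute at most $\eta$. So
$U(x)>M+\eta$ requires some $y\in S$ with $y\not\equiv x\pmod q$ to be the sum of
a pair satisfying \eqref{eq:counted}. We bound the probability of this for a
fixed $y$. Write $(x-y)/q=u/r$ in lowest terms. Then $r\ge2$ divides $q$ and $u$
is odd, so $au$ is uniform on the $r/2$ odd residues modulo $r$.

Removing the floors in \eqref{eq:counted} adds a number in $(-2,1)$ to the left
side, which gives $\theta(x-y)\in(-2,2)+m\Z$. Multiplying by $r/m$, we get
\[
au\in(-2r/m,\,2r/m)+r\Z.
\]
The interval contains at most $4r/m$ non-zero integers, so this has probability
at most $(4r/m)/(r/2)=8/m$. A union bound over $y\in S$ gives $8k/m\le1/64$.
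\end{proof}

\begin{algorithm}[ht]
\caption{Convolution by elimination. The algorithm gives up if it needs more than
$L$ executions of Line~\ref{line:pass} in total.}\label{alg:main}
\begin{algorithmic}[1]
\State Trim $A,B$ to $A',B'$, and set $w\gets\lceil\log(2n)\rceil$,
  $L\gets2\lceil\log(2n/\delta)\rceil$, $T\gets\{0\}$
\For{$q=2,4,\dots,2^w$}
  \State $T\gets T\cup(T+q/2)$ \label{line:split}
  \While{$|T|>2k$}
    \State Draw a fresh $q$-estimator $U$ and set
      $T\gets\{x\in T:U(x)\ge c_1/2\}$ \label{line:pass}
  \EndWhile
\EndFor
\State Draw fresh $2^w$-estimators $U_1,\dots,U_L$ and set
  $D_x\gets\min_l U_l(x)$ for $x\in T$ \label{line:min}
\State \Return the pairs $(x,D_x)$ with $x\in T$ and $D_x\ge c_1/2$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Approximate sparse convolution]\label{thm:main}
Let Assumption~\ref{ass:sparse} hold with $4nc_2<c_1$, and let $0<\delta<1$. With
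probability at least $1-\delta$, Algorithm~\ref{alg:main} returns a vector $D$
such that
\begin{itemize}
\item $\supp(D)=S$, and
\item $|D_x-C_x|\le2nc_2$ for all $x\in S$.
\end{itemize}
Its worst-case running time is $O(N+k\log(k)\log(n/\delta))$. With free hashing,
the trimming and the term $N$ can be omitted.
\end{theorem}

\begin{proof}
\emph{No large position is lost.}
In iteration $q$, from Line~\ref{line:split} onwards, we have
$(S\bmod q)\subseteq T\subseteq[q]$. Indeed, the initial list satisfies this for
$q=1$, and Line~\ref{line:split} lists both lifts of each residue modulo $q/2$.
Line~\ref{line:pass} keeps every $x\in S\bmod q$, because
$U(x)\ge M\ge c_1/2$ by Lemma~\ref{lem:estimate} and \eqref{eq:gap}. Also, each
iteration starts with $|T|\le2k$, so $|T|\le4k$ at all times.

\emph{The algorithm rarely gives up.}
Call an execution of Line~\ref{line:pass} \emph{wasted} if it leaves $|T|>2k$.
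This requires more than $k$ elements outside $S\bmod q$ to survive. Each such
element has $M=0$, so it survives with probability at most $1/64$, by
Lemma~\ref{lem:estimate} and $\eta<c_1/2$. By Markov's inequality, an execution
is wasted with probability at most $(4k/64)/k=1/16$, whatever happened before it.
For each $q$ at most one execution is not wasted, and $w\le L/2$. So giving up
requires at least $L/2$ of the first $L$ executions to be wasted, which has
probability at most
\[
\binom{L}{L/2}16^{-L/2}\le2^{-L}.
\]

\emph{The output is correct.}
Condition on the list $T\supseteq S$ that reaches Line~\ref{line:min}. Since
$2^w\ge2n$, we now have $M=C'_x$ for $x\in S$ and $M=0$ for $x\in T\setminus S$.
By Lemma~\ref{lem:estimate} and independence, $M\le D_x\le M+\eta$ holds for all
$x\in T$, except with probability at most $2k\cdot64^{-L}$. When it holds,
\eqref{eq:gap} shows that the returned positions are exactly $S$, and
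Lemma~\ref{lem:trim} gives $|D_x-C_x|\le\eta$ on $S$. As $k<2n$, the total
failure probability is at most
$(2k+1)2^{-L}\le4n\cdot\delta^2/(4n^2)\le\delta$.

\emph{Running time.}
Trimming takes $O(N)$ time and leaves at most $2k$ non-zero entries. Building an
estimator and evaluating it on $T$ then takes $O(k+m\log m)=O(k\log k)$ time, and
there are at most $2L$ estimators. The unions in Line~\ref{line:split} are
disjoint and cost $O(kw)$ in total. With free hashing, take $A'=A$ and $B'=B$,
for which the conclusion of Lemma~\ref{lem:trim} is trivial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lsz}]
We have $2nc_2=o(1)$, and hence $4nc_2<c_1$ for all large $n$. Apply
Theorem~\ref{thm:main} and note that $\log(n/\delta)=O(\log(n)\log(k/\delta))$.
\end{proof}

This deduction uses only $c_2=o(n^{-1})$.

\section{Correcting the errors by rounding}\label{sec:exact}

For integer values, exact recovery needs no further algorithm.

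\begin{corollary}[Exact recovery of integer values]\label{cor:exact}
Let Assumption~\ref{ass:sparse} hold with $4nc_2<\min\{c_1,1\}$, and suppose that
$C_x$ is an integer for every $x\in S$. Within the time bounds of
Theorem~\ref{thm:main}, and with probability at least $1-\delta$, one can find
$S$ and the exact values $C_x$ for $x\in S$.
\end{corollary}

\begin{proof}
The error in Theorem~\ref{thm:main} is at most $2nc_2<1/2$. Round each returned
value to the nearest integer.
\end{proof}

For $c_1=\Omega(1)$ and $c_2=o(n^{-2})$, the condition on $c_2$ holds for all
large $n$. Our time $O(k\log(k)\log(n/\delta))$ is within the bound
\begin{equation}\label{eq:exacttime}
O\bigl(k\log(n)\log^2(k)(\log(1/\delta)+\log\log k)\bigr)
\end{equation}
of \cite[Theorem~5.1]{lsz23}. The proof of that theorem uses integrality in its
Lemma~5.6, where a rounded bucket value is equated with an entry of $A\star B$.
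The next proposition, which is not needed for the results above, shows that some
such hypothesis is necessary.

\begin{proposition}[Real values]\label{prop:real}
Let $1\le k<n$. Consider a randomized algorithm that sees its input only through
fewer than $n-k$ adaptively chosen linear functionals, each of $A$ alone or of
$B$ alone. There is a distribution on instances satisfying
Assumption~\ref{ass:sparse}, with $c_1=1$ and $c_2=n^{-3}$, on which the
algorithm returns all large entries exactly with probability $0$.
\end{proposition}

\begin{proof}
Put $A_0=\dots=A_{k-1}=B_{n-1}=1$. For $k\le i<n$, choose $u_i=A_i$ and
$v_i=B_{n-1-i}$ independently and uniformly from $(0,n^{-4})$. Set the remaining
entries of $B$ to zero. Then $C_{n-1},\dots,C_{n+k-2}\ge1$, every other entry of
$C$ is at most $n\cdot n^{-4}$, and $C_{n-1}=1+\langle u,v\rangle$.

Fix the algorithm's random choices and condition on the answers it receives. Its
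output is now fixed. Almost surely, $(u,v)$ is conditionally uniform on a
non-empty relatively open subset of $P\times Q$, where $P,Q\subseteq\R^{n-k}$ are
affine subspaces whose codimensions sum to less than $n-k$. Thus
$\dim P+\dim Q>n-k$, so the direction spaces of $P$ and $Q$ are not orthogonal.
It follows that $\langle u,v\rangle$ is a non-constant polynomial on $P\times Q$,
and so it takes any given value with probability $0$.
\end{proof}

Each entry of an input vector, or of a hashed copy of it with or without index
weights, is such a functional. For fixed $k$ and $\delta$, the bound
\eqref{eq:exacttime} allows only $O(\log n)$ of them to be read. Exact recovery
of arbitrary real values within that bound is therefore impossible, even with
free hashing. We make no claim about exact real values when an additional $O(N)$
time is allowed.

\section{Conclusion}\label{sec:conclusion}

Under Assumption~\ref{ass:sparse} with $4nc_2<c_1$, a single one-sided estimator
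both locates and measures the large entries of a non-negative convolution.
Thresholding it modulo successive powers of two gives a short list of positions,
and the minimum of independent copies gives their values up to $2nc_2$. This
proves the approximate recovery theorem of \cite{lsz23} with time
$O(k\log(k)\log(n/\delta))$ after linear preprocessing. When the large entries
are integers and $4nc_2<1$, rounding makes the values exact.

\end{document}
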